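# Sharp rates for basic steps across scenarios in two-stage convex 0-1 mixed-integer nonlinear stochastic programs with Lipschitz recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we show that branching on continuous first stage variables can be replaced by convexifying groups of scenarios, and we determine how large the groups must be. We consider two-stage convex 0-1 mixed-integer nonlinear stochastic programs with $q$ binary variables per scenario and $n$ continuous first stage variables. The latter range over a set of Euclidean diameter $D$, on which the recourse functions are assumed finite and $L$-Lipschitz. We prove that basic steps on groups of $m$ scenarios leave a gap of $O(LD\rho)$, where

$$\rho=\min\Big\{1,\ \Big(\frac qm\Big)^{1/3},\ \frac{(nq)^{1/4}}{\sqrt m},\ \sqrt{\frac nm}\Big\}.$$

Groups of $O(q(LD/\epsilon)^3)$ scenarios therefore give $\epsilon$-optimality, whatever the numbers of scenarios, first stage variables and constraints. A randomized decomposition algorithm attains this guarantee without spatial branching. The rate is sharp when $n$ exceeds a constant multiple of $\ln(2m)$, even if all groups are used at once. For a purely continuous first stage with $n\ge40$, $LD\rho$ is also the optimal order of the worst-case expected error of methods that see $m$ sampled scenarios. Both lower bounds use instances with exponentially many linear constraints.

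**Keywords** Stochastic programming · Integer recourse · Disjunctive programming · Scenario grouping · Sample complexity

## 1 Introduction

In a two-stage stochastic program, one decision is taken before the uncertainty is revealed and a recourse decision is taken afterwards. The outcomes are modeled by a finite set $\Omega$ of scenarios with probabilities $\tau_\omega$. Decomposition algorithms treat these scenarios separately. If the recourse contains binary variables, separate convexification leaves a gap, and the central question is how much work is needed to close it.

For linear problems, Laporte and Louveaux [16] close the gap with optimality cuts when the first stage is binary. Carøe and Schultz [7] and Sherali and Zhu [25] handle continuous first stage variables by branching on them. For convex nonlinear problems, Li and Grossmann [17] propose the algorithm GBDBAB. It builds the convex hull of each scenario by the basic steps of Balas [2] and Ruiz and Grossmann [23], and then branches on the continuous first stage variables. They report that it works best with few binary recourse variables. Its convergence proof allows a number of nodes exponential in the number $n$ of continuous first stage variables. Zhang and Sun [26] prove upper and lower iteration bounds, both exponential in this dimension, for a method based on nonconvex cuts. Dey et al. [12] obtain much smaller trees for random binary packing problems.

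Another way to reduce the gap is to treat several scenarios together. Such bounds go back to Birge [4] and Sandıkçı et al. [24]; see Maggioni and Spinelli [20] for a survey. For random groups, the gap is the bias of sample average approximation studied by Mak et al. [21]. For general Lipschitz objectives, Cheng et al. [9] show that the optimal sample size is of order $n/\epsilon^2$. For convex Lipschitz objectives, order $1/\epsilon^2$ suffices [22], although minimizers of the sampled problem need about $n/\epsilon+1/\epsilon^2$ samples [6; 14]. Mixed-integer convex recourse lies between these two cases. With one binary variable per scenario it already includes sums of clipped convex functions, which are NP-hard to minimize [3]. To our knowledge, neither its sharp rate nor any rate independent of $n$ has been published.

In this paper, we apply basic steps *across* scenarios. Suppose that each scenario has at most $q$ binary variables, and that the recourse is finite and $L$-Lipschitz on a continuous first stage domain of diameter $D$. With $\rho$ as in the abstract, we prove the following.

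1. Groups of $m$ scenarios leave a gap of $O(LD\rho)$ (Theorem 1). A randomized algorithm attains this order with a number of groups linear in $|\Omega|$ (Theorem 2).
2. If $n$ exceeds a constant multiple of $\ln(2m)$, no choice of groups gives a better worst-case order (Theorem 3).
3. For a purely continuous first stage with $n\ge 40$, and $\epsilon/(LD)$ below an absolute constant, the worst-case number of sampled scenarios needed for expected error $\epsilon$ is (Theorem 4)

$$\Theta\Big(\Big(\frac{LD}{\epsilon}\Big)^2\min\Big\{\frac{qLD}{\epsilon},\ \sqrt{nq},\ n\Big\}\Big).$$

The third result improves the general Lipschitz bound whenever $q$ is small compared with $n$. It also shows that a single binary recourse variable raises the dimension-free sample size from order $\epsilon^{-2}$ to order $\epsilon^{-3}$.

## 2 Background

We first recall the operation used to build the relaxations. A disjunctive set is in *regular form* if it is an intersection of conjuncts, each a finite union of convex sets. A *basic step* [2; 23] merges two conjuncts:

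$$\Big(\bigcup_iP_i\Big)\cap\Big(\bigcup_jP'_j\Big)=\bigcup_{i,j}(P_i\cap P'_j).$$

The *hull relaxation* replaces each conjunct by its convex hull, which can be written with perspective functions [8]. A basic step never weakens this relaxation.

We also use three standard facts from probability [5; 10].

**(F1)** Let $Y$ be a function of independent random variables, and suppose that changing the $i$th one changes $Y$ by at most $b_i$. Then $\mathbb Ee^{\mu(Y-\mathbb EY)}\le\exp(\mu^2\sum b_i^2/8)$ for all real $\mu$. Moreover, $\mathbb P(Y-\mathbb EY\ge t)\le\exp(-2t^2/\sum b_i^2)$ for $t\ge0$.

**(F2)** If $\mu>0$ and $\mathbb Ee^{\mu Y_i}\le1$ for $i=1,\dots,M$, then $\mathbb E\max_iY_i\le(\ln M)/\mu$.

**(F3)** (Fano's inequality.) Let $j$ be uniform on $\{1,\dots,M\}$, with $M\ge2$, and let an observation have law $P_j$. Suppose that $\mathrm{KL}(P_j\|P_0)\le K$ for all $j$ and some law $P_0$. Then any estimator recovers $j$ with probability at most $(K+\ln2)/\ln M$.

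Throughout, $\|\cdot\|$ is the Euclidean norm, $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. All implicit constants are absolute.

## 3 Overview of basic ideas

The goal is to show that a random group of $m$ scenarios has an optimal value close to that of the full problem. In high dimension the two objective functions need not be uniformly close, even for convex recourse [14]. We therefore approximate solutions from one side only.

Take $LD=1$. Given a first stage point $z$, fix in each scenario a binary pattern that is optimal at $z$. The remaining problem is convex. About $\delta^{-2}$ stochastic subgradient steps produce a point whose cost exceeds that of $z$ by at most $\delta$, even if savings in one scenario may not offset losses in another. This point is determined by the patterns used in those steps, so it is described by about $q/\delta^2$ bits.

If $z$ is nearly optimal, the new point cannot be much cheaper on average. Its scenario costs are then close to those of $z$ from both sides, and the differences have variance of order $\delta$. The resulting sampling error is about $\sqrt{\delta\cdot q\delta^{-2}/m}$. Balancing it against $\delta$ gives $(q/m)^{1/3}$. Counting bits alone would give the exponent $1/4$.

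Several tools are borrowed. Short descriptions of solutions come from sample compression [19], covering by a learning algorithm from [27], and guessing a few discrete labels from clustering [1]. We also use classical chaining [5] and localization by a negative offset, in the spirit of [18]. The step that connects them here is the passage from one-sided to two-sided approximation at nearly optimal points.

Section 4 proves the upper bound, section 5 gives the algorithm, and section 6 constructs the worst-case instances.

## 4 Basic steps across scenarios

We use the model of [17], with the first stage variables split as $x=(u,z)$. Define

$$\bar X=\{(u,z)\in[0,1]^p\times\mathbb R^n: A_0x\ge b_0,\ g_0(x)\le0,\ z^{lb}\le z\le z^{ub}\},$$

$$S_\omega=\{(x,y):x\in\bar X,\ A_{1,\omega}x+g_{1,\omega}(y)\le b_{1,\omega},\ 0\le y\le y^{ub},\ y_j\in\{0,1\}\ \forall j\in J_1\}.$$

The functions $g_0$ and $g_{1,\omega}$ are finite and convex, all bounds are finite, and $|J_1|\le q$. We take $n,q\ge1$ and $p\ge0$. Let $X=\{(u,z)\in\bar X:u\in\{0,1\}^p\}$ be nonempty. The problem is

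$$(P)\qquad v^*=\min\Big\{c^Tx+\sum_{\omega\in\Omega}\tau_\omega d_\omega^Ty_\omega:\ x\in X,\ (x,y_\omega)\in S_\omega\ \ \forall\omega\in\Omega\Big\}.$$

Write $Q_\omega(x)=\min\{d_\omega^Ty:(x,y)\in S_\omega\}$ and $F(x)=c^Tx+\sum_\omega\tau_\omega Q_\omega(x)$. Let $Z(u)=\{z:(u,z)\in X\}$, and call $u$ *feasible* if $Z(u)\neq\emptyset$.

**Assumption 1** There are $L,D>0$ such that, for every feasible $u$, the set $Z(u)$ has diameter at most $D$ and each $Q_\omega(u,\cdot)$ is finite and $L$-Lipschitz on $Z(u)$.

Individual binary patterns may be infeasible on part of $Z(u)$. Corollary 1 below treats discontinuous recourse. We put $B=LD$.

For a group $G\subseteq\Omega$, let $y_G=(y_\omega)_{\omega\in G}$ and

$$S_G=\{(x,y_G):(x,y_\omega)\in S_\omega\ \ \forall\omega\in G\}.$$

Each $S_\omega$ is a union of at most $2^q$ convex sets, and $|G|-1$ basic steps turn $S_G$ into a single conjunct. The relaxation of level $m$ is

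$$(PC_m)\qquad v_m=\min\Big\{c^Tx+\sum_{\omega}\tau_\omega d_\omega^Ty_\omega:\ x\in X,\ (x,y_G)\in\operatorname{conv}(S_G)\ \text{ for }1\le|G|\le m\Big\}.$$

Clearly $v_1\le v_2\le\dots\le v^*$. Level 1 is the root relaxation of GBDBAB with the first stage constraints included in each hull. Level $m$ is at least as strong as the hull relaxation after any sequence of basic steps in which no conjunct involves more than $m$ scenarios.

For a list $\sigma=(\sigma_1,\dots,\sigma_m)$ of scenarios, possibly with repetitions, define

$$F_\sigma(x)=c^Tx+\frac1m\sum_{i=1}^mQ_{\sigma_i}(x),\qquad\phi_\sigma(u)=\min_{z\in Z(u)}F_\sigma(u,z).$$

Let $\bar\phi_m(u)=\mathbb E\phi_\sigma(u)$, where the $\sigma_i$ are independent with law $\tau$. The first proposition removes the binary first stage variables from the analysis. It uses the extreme point argument of [17, Proposition 1].

**Proposition 1** *We have $v_m\ge\min\{\bar\phi_m(u):u\text{ feasible}\}$.*

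*Proof* Let $(x,y)$ be feasible for $(PC_m)$, with $x=(u,z)$. Let $G$ be the set of entries of a list $\sigma$. Then $(x,y_G)$ is a convex combination of points of $S_G$. Since $u$ is a vertex of $[0,1]^p$, all these points have the same component $u$. Hence

$$c^Tx+\frac1m\sum_id_{\sigma_i}^Ty_{\sigma_i}\ge\phi_\sigma(u).$$

Taking expectations over $\sigma$ proves the claim. ∎

Until Theorem 1, we fix a feasible $u$ and omit it from the notation. We write $Z=Z(u)$ and, dropping a constant, write the first stage cost as $c^Tz$. For each binary pattern $k$ that is feasible for scenario $\omega$ somewhere in $Z$, let

$$f_{\omega k}(z)=\min\{d_\omega^Ty+L\|z-z'\|:\ ((u,z'),y)\in S_\omega,\ y_{J_1}=k\}.$$

This function is convex and $L$-Lipschitz on $\mathbb R^n$. By Assumption 1,

$$\min_kf_{\omega k}(z)=\min_{z'\in Z}\{Q_\omega(z')+L\|z-z'\|\}=Q_\omega(z)\qquad\forall z\in Z.\tag{1}$$

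Fix a minimizing pattern $k(\omega,z)$ in (1) for every $\omega$ and $z$. Also fix a subgradient $f'_{\omega k}(w)$ at every point $w$.

For a list $\sigma$ of any length $|\sigma|$ and for $w,z\in Z$, define

$$\Delta_\sigma(w,z)=c^T(w-z)+\frac2{|\sigma|}\sum_i\big(Q_{\sigma_i}(w)-Q_{\sigma_i}(z)\big)_+,$$

$$\operatorname{dist}_\sigma(w,z)=\frac1{|\sigma|}\sum_i\big|Q_{\sigma_i}(w)-Q_{\sigma_i}(z)\big|.$$

The identity $|t|=2t_+-t$ gives

$$0\le\operatorname{dist}_\sigma(w,z)=\Delta_\sigma(w,z)+F_\sigma(z)-F_\sigma(w).\tag{2}$$

Thus a small $\Delta_\sigma(w,z)$ forces a small distance whenever $z$ nearly minimizes $F_\sigma$. The following rule finds such a point $w$.

**Rounding rule R** The input is a point $z\in Z$ and a list $\xi=(\xi_1,\dots,\xi_s)$ of scenarios. Let $w_1$ be a fixed minimizer of $c^Tw$ over $Z$, and let $\eta=D/(2L\sqrt s)$. For $l=1,\dots,s$:

- With $k=k(\xi_l,z)$, set $\lambda_l=2f'_{\xi_lk}(w_l)$ if $f_{\xi_lk}(w_l)>Q_{\xi_l}(z)$, and $\lambda_l=0$ otherwise.
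- Let $w_{l+1}$ be the projection of $w_l-\eta(c+\lambda_l)$ onto $Z$.

The output is $R(\xi,z)=\frac1s\sum_{l=1}^sw_l$.

**Proposition 2** *(i) If $\xi$ consists of $s$ independent uniform draws from a list $\sigma$, then $\mathbb E\,\Delta_\sigma(R(\xi,z),z)\le2B/\sqrt s$ for every $z\in Z$.*

*(ii) Fix $s$ pairs of scenarios. As $z$ ranges over $Z$ and each $\xi_l$ ranges over the $l$th pair, $R(\xi,z)$ takes at most $5^{qs}$ values.*

*Proof* (i) We follow the analysis of composite subgradient methods [13]. Let

$$\psi_\omega(w)=2\big(f_{\omega,k(\omega,z)}(w)-Q_\omega(z)\big)_+.$$

This function is convex and vanishes at $z$. By (1), it is at least $2(Q_\omega(w)-Q_\omega(z))_+$ on $Z$. The vector $\lambda_l$ is a subgradient of $\psi_{\xi_l}$ at $w_l$, so $\psi_{\xi_l}(w_l)\le\lambda_l^T(w_l-z)$. Also $\|\lambda_l\|\le2L$.

The optimality condition of the projection gives

$$2\eta(c+\lambda_l)^T(w_{l+1}-z)\le\|w_l-z\|^2-\|w_{l+1}-z\|^2-\|w_l-w_{l+1}\|^2.$$

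Adding $2\eta\lambda_l^T(w_l-w_{l+1})\le\|w_l-w_{l+1}\|^2+4\eta^2L^2$, we obtain

$$\psi_{\xi_l}(w_l)+c^T(w_{l+1}-z)\le\frac{\|w_l-z\|^2-\|w_{l+1}-z\|^2}{2\eta}+2\eta L^2.$$

We sum over $l$ and use $c^Tw_1\le c^Tw_{s+1}$:

$$\frac1s\sum_{l=1}^s\big[\psi_{\xi_l}(w_l)+c^T(w_l-z)\big]\le\frac{D^2}{2\eta s}+2\eta L^2=\frac{2B}{\sqrt s}.$$

Since $\xi_l$ is independent of $w_l$, in expectation we may replace $\psi_{\xi_l}$ by the average of the functions $\psi_{\sigma_i}$. Jensen's inequality then gives (i).

(ii) Given $w_l$, the next iterate is determined either by $\lambda_l=0$, or by a member of the $l$th pair together with a pattern. There are at most $1+2^{q+1}\le5^q$ alternatives. ∎

Put $\delta_j=2^{-j}B$. With $s=4^{j+1}$, the bound in (i) equals $\delta_j$ and the count in (ii) is at most $\exp(7q4^j)$. We can now prove the main estimate.

**Proposition 3** *Let $\sigma$ consist of $m$ independent scenarios with law $\tau$. For each $\sigma$, let $z_\sigma$ be any minimizer of $F_\sigma$ over $Z$.*

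*(a) Suppose $m\ge q$, and let $J=\lfloor\frac13\log_2(m/q)\rfloor+1$. Let $\xi$ consist of $4^{J+1}$ independent uniform draws from $\sigma$. Then $\hat z=R(\xi,z_\sigma)$ satisfies*

$$\mathbb EF(\hat z)-\bar\phi_m=O\big(B(q/m)^{1/3}\big).$$

*(b) Let $\bar q=\min\{q,n\}$. Then $\hat z=z_\sigma$ satisfies*

$$\mathbb EF(\hat z)-\bar\phi_m=O\Big(B\min\Big\{1,\ \frac nm+\frac{(n\bar q)^{1/4}}{\sqrt m}\Big\}\Big).$$

*Proof* The first four steps are common to both parts.

*Step 1: symmetrization.* Let $\alpha$ be a list of $2m$ independent scenarios with law $\tau$, arranged in pairs $(\alpha_i^{+},\alpha_i^{-})$. Let $\chi_1,\dots,\chi_m$ be independent fair signs. Realize $\sigma$ as $\sigma_i=\alpha_i^{\chi_i}$, and put $\sigma'_i=\alpha_i^{-\chi_i}$. Then $\sigma'$ is an independent copy of $\sigma$.

Every draw from $\sigma$ or $\alpha$ is made by choosing a position in the list, independently of everything else. Let $\mathcal F$ be the information consisting of $\alpha$ and all these positions. The signs are independent of $\mathcal F$. We write $\operatorname{dist}=\operatorname{dist}_\alpha$ and

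$$W(z)=F_{\sigma'}(z)-F_\sigma(z)=\frac1m\sum_i\chi_i\big(Q_{\alpha_i^-}(z)-Q_{\alpha_i^+}(z)\big).$$

Define

$$e_{in}=\mathbb EF_\sigma(\hat z)-\bar\phi_m,\qquad e_{out}=\mathbb EF(\hat z)-\bar\phi_m,\qquad \bar e=\mathbb E\big[F_\alpha(\hat z)-\min_ZF_\alpha\big].$$

Since $\hat z$ is independent of $\sigma'$, we have $\mathbb EF_{\sigma'}(\hat z)=\mathbb EF(\hat z)$. Since $F_\alpha=(F_\sigma+F_{\sigma'})/2$, we have $\mathbb E\min_ZF_\alpha\ge\bar\phi_m$. Therefore

$$\mathbb EW(\hat z)=e_{out}-e_{in},\qquad0\le \bar e\le\frac{e_{in}+e_{out}}2.\tag{3}$$

*Step 2: one link of a chain.* Let $(w,w')$ be a random pair of points of $Z$ with $\|w-w'\|\le r$. Suppose that, given $\mathcal F$, it takes at most $\exp(H)$ values. We claim that

$$\mathbb E[W(w)-W(w')]\le\sqrt{\frac{8LrH}m\,\mathbb E\operatorname{dist}(w,w')}.\tag{4}$$

Condition on $\mathcal F$ and fix one possible value $(z,z')$ of the pair. Put $t_i^\pm=Q_{\alpha_i^\pm}(z)-Q_{\alpha_i^\pm}(z')$. Since $|t_i^\pm|\le Lr$,

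$$\sum_i(t_i^--t_i^+)^2\le2Lr\sum_i(|t_i^-|+|t_i^+|)=4Lrm\operatorname{dist}(z,z').$$

By (F1), for every $\mu>0$ the variable

$$Y=W(z)-W(z')-\frac{2\mu Lr}m\operatorname{dist}(z,z')$$

satisfies $\mathbb E[\exp(\mu Y)\mid\mathcal F]\le1$. Apply (F2) to all possible values of the pair, and then average over $\mathcal F$:

$$\mathbb E[W(w)-W(w')]\le\frac H\mu+\frac{2\mu Lr}m\,\mathbb E\operatorname{dist}(w,w').$$

Minimizing over $\mu$ gives (4).

*Step 3: a whole chain.* Let $z_0\in Z$ be fixed. Let $z_1,z_2,\dots$ be random points that end at $\hat z$ or converge to it uniformly. Suppose that the link $(z_j,z_{j-1})$ satisfies Step 2 with parameters $r_j$ and $H_j$, and that

$$\mathbb E\operatorname{dist}(z_j,z_{j-1})\le\theta_j+2\bar e.$$

Put

$$\kappa_j=\frac{8Lr_jH_j}m,\qquad\Sigma_1=\sum_j\sqrt{\kappa_j\theta_j},\qquad\Sigma_2=\sum_j\sqrt{\kappa_j}.$$

The function $W$ is $2L$-Lipschitz and $\mathbb EW(z_0)=0$. Summing (4) along the chain therefore gives

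$$\mathbb EW(\hat z)\le\Sigma_1+\sqrt{2\bar e}\,\Sigma_2\le\Sigma_1+\bar e+\tfrac12\Sigma_2^2.$$

Substituting (3) and rearranging,

$$e_{out}\le3e_{in}+2\Sigma_1+\Sigma_2^2.\tag{5}$$

*Step 4: links obtained by rounding.* For $j\ge1$, let $\xi^j$ consist of $4^{j+1}$ independent uniform draws from $\alpha$, and put $z_j=R(\xi^j,\hat z)$. Apply Proposition 2(i) conditionally on $\alpha$ and $\hat z$, and use (2). This gives

$$\mathbb E\operatorname{dist}(z_j,\hat z)\le\delta_j+\bar e.\tag{6}$$

The same bound holds for $j=0$, because all distances are at most $B$. By Proposition 2(ii), given $\mathcal F$, the point $z_j$ takes at most $\exp(7q4^j)$ values. These links thus admit $r_j=D$, $H_j=14q4^j$ and $\theta_j=3\delta_j$. The first $J$ of them contribute

$$O\big(B\sqrt{q2^J/m}\big)\ \text{ to }\Sigma_1,\qquad O\big(\sqrt{Bq4^J/m}\big)\ \text{ to }\Sigma_2.\tag{7}$$

*Step 5: part (a).* Use $z_0,\dots,z_{J-1}$ from Step 4, and end the chain with $z_J=\hat z$. Then (6) is trivial for $j=J$. Given $\mathcal F$, each entry of $\xi$ belongs to a known pair of $\alpha$. Hence $\hat z$ takes at most $\exp(7q4^J)$ values by Proposition 2(ii), and (7) still applies.

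By (2) and Proposition 2(i), $e_{in}\le\mathbb E\Delta_\sigma(\hat z,z_\sigma)\le\delta_J$. So (5) gives

$$e_{out}=O\Big(B\big(2^{-J}+\sqrt{q2^J/m}+q4^J/m\big)\Big).$$

Since $(m/q)^{1/3}\le2^J\le2(m/q)^{1/3}$, each term is $O(B(q/m)^{1/3})$.

*Step 6: part (b).* Here $e_{in}=0$, so $e_{out}=\mathbb E[W(\hat z)-W(z_0)]\le2B$.

For the other bound, take $J=\lfloor\frac12\log_2(n/\bar q)\rfloor$ and use $z_0,\dots,z_J$ from Step 4. Then $\delta_J\le2B\sqrt{\bar q/n}$. If $J\ge1$, we have $\bar q=q$, $q4^J\le n$ and $q2^J\le\sqrt{n\bar q}$. If $J=0$, there are no links so far. In both cases $z_J$ takes at most $\exp(7n)$ values given $\mathcal F$, and these links contribute

$$O\big(B(n\bar q)^{1/4}/\sqrt m\big)\ \text{ to }\Sigma_1,\qquad O\big(\sqrt{Bn/m}\big)\ \text{ to }\Sigma_2.\tag{8}$$

We now continue the chain in a different way. By the usual volume bound, for each $i\ge1$ we can cover $Z$ by at most $2^{(i+3)n}$ compact subsets of diameter at most $2^{-i}D$. Take the first such cell containing $\hat z$. Let $z_{J+i}$ minimize $\operatorname{dist}(\cdot,z_J)$ over this cell, with ties broken using only $\alpha$, $z_J$ and the cell. Then

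$$\|z_{J+i}-\hat z\|\le2^{-i}D,\qquad\operatorname{dist}(z_{J+i},z_J)\le\operatorname{dist}(\hat z,z_J).$$

Both inequalities also hold for $i=0$. Given $\mathcal F$, link $J+i$ is determined by $z_J$ and at most two cells. Using (6), it therefore admits

$$r_{J+i}=3\cdot2^{-i}D,\qquad H_{J+i}=13ni,\qquad\theta_{J+i}=2\delta_J.$$

The series $\sum_i\sqrt{i2^{-i}}$ converges. So these links add $O(\sqrt{B\delta_Jn/m})$ to $\Sigma_1$ and $O(\sqrt{Bn/m})$ to $\Sigma_2$, which are again of the orders in (8). Inequality (5) proves (b). ∎

The convergence rate of the hierarchy follows from Propositions 1 and 3. Recall that

$$\rho=\rho(n,q,m)=\min\big\{1,\ (q/m)^{1/3},\ (nq)^{1/4}m^{-1/2},\ (n/m)^{1/2}\big\}\ \ge\ m^{-1/2}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following holds under Assumption 1. For every $m\ge1$ and every feasible $u$, one of the two points of Proposition 3, selected according to $(n,q,m)$ only, satisfies*

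$$\mathbb EF(u,\hat z)\le\bar\phi_m(u)+CLD\rho.\tag{9}$$

*Consequently, $0\le v^*-v_m\le CLD\rho$.*

*Proof* If $\rho=1$, use part (b). If $\rho=(q/m)^{1/3}<1$, use part (a).

In the remaining case $\rho=(n\bar q)^{1/4}m^{-1/2}<1$, and we use part (b). It suffices to check that $n/m\le\rho$. If $q\ge n$, then $n/m=\rho^2$. If $q<n$, then both $\rho\le(q/m)^{1/3}$ and $n/m\le\rho$ are equivalent to $n\le q^{1/3}m^{2/3}$. This proves (9).

Since $F(u,\hat z)\ge v^*$, we obtain $\bar\phi_m(u)\ge v^*-CLD\rho$ for every feasible $u$. Proposition 1 completes the proof. ∎

Without continuity, the same rate holds relative to the penalized problem used, for example, in [26].

**Corollary 1** *Assume only that the recourse is finite on $X$ and that each $Z(u)$ has diameter at most $D$. For $L>0$, let $v_L^*$ be the optimal value when each scenario may replace $z$ by its own $z_\omega\in Z(u)$, adding $L\|z-z_\omega\|$ to its recourse cost. Then $v_m\ge v_L^*-CLD\rho$. In particular, $v^*-v_m\le CLD\rho$ whenever the penalty is exact.*

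*Proof* The penalized recourse function is $\min_kf_{\omega k}$, and the proof of (9) uses only this representation. Its expected group values are therefore at least $v_L^*-CLD\rho$. They are at most $\bar\phi_m(u)$, because $\min_kf_{\omega k}\le Q_\omega$ on $Z(u)$. Now apply Proposition 1. ∎

*Remark 1* The rounding in Proposition 3(a) cannot be omitted. Even for convex recourse, a minimizer of $F_\sigma$ can have error of order $LD$ unless $m$ is at least of order $n$ [14].

**An illustrative example**

The following example, in the spirit of Jeroslow [15], shows that branching on boxes has no dimension-free guarantee. Let $n$ be even, $p=0$, $c=0$ and $Z=[0,1]^n$. Put $\ell(z)=\frac1n\sum_iz_i-\frac12$. Take two equally likely scenarios with $Q_1=-|\ell|$ and $Q_2=|\ell|$. Then $F\equiv0$, $q=1$ and $LD=n^{-1/2}n^{1/2}=1$.

Suppose that the box of a node of GBDBAB contains two 0-1 vectors with $n/2$ ones each, at Hamming distance $t$. It also contains their componentwise minimum and maximum, where $\ell=\mp t/(2n)$. At their midpoint, the convexified cost of scenario 1 is at most $-t/(2n)$ and the cost of scenario 2 is zero. The node bound is thus at most $-t/(4n)$.

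With $\epsilon=1/40$, the node can be fathomed only if $t\le n/10$. A fathomed box therefore contains at most $\sum_{i\le n/10}\binom ni\le2^{n/2}$ of the $\binom n{n/2}\ge2^n/(n+1)$ such vectors. Every branching rule on boxes needs at least $2^{n/2}/(n+1)$ leaves. In contrast, Theorem 1 gives a single group size that suffices for all instances with these values of $q$, $LD$ and $\epsilon$.

## 5 A decomposition algorithm without spatial branching

Problem $(PC_m)$ contains every group of size at most $m$. We now obtain the same order of accuracy from a number of groups linear in $|\Omega|$. To keep the lower bound valid, the groups must reproduce the probabilities $\tau$ exactly. We achieve this with random shifts, a device from numerical integration [11].

Divide $[0,1)$ into intervals of lengths $\tau_\omega$. Let $\omega(t)$ be the scenario whose interval contains $t$ modulo 1.

**Algorithm GROUP**

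**Step 0: Initialization.** Choose $m$ with $(C+1)LD\rho\le\epsilon/2$. For $\epsilon\le LD$, this is possible with $m=O(q(LD/\epsilon)^3)$.

**Step 1: Grouping.** Draw independent uniform numbers $U_{ji}\in[0,1)$ for $j\in[p+1]$ and $i\in[m]$. Define the lists $\sigma^j(t)=(\omega(t+U_{ji}))_{i\in[m]}$ and the function

$$\Phi(u)=\frac1{p+1}\sum_{j=1}^{p+1}\int_0^1\phi_{\sigma^j(t)}(u)\,dt.$$

Each $\sigma^j$ takes at most $m|\Omega|$ values. Thus $\Phi$ is a weighted sum of at most $(p+1)m|\Omega|$ group values.

**Step 2: Lower bound.** Find a feasible $\bar u$ minimizing $\Phi$, and set $v=\Phi(\bar u)$. Each group has its own copy of $z$, so this is a two-stage problem with a pure binary first stage. It can be solved finitely, for instance with the cuts of [16].

**Step 3: Upper bound.** Draw $m$ fresh scenarios and compute the point $\hat z\in Z(\bar u)$ of Theorem 1. Solve the scenario subproblems at $(\bar u,\hat z)$ to obtain $V=F(\bar u,\hat z)$.

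**Step 4: Termination.** If $V\le v+\epsilon$, return $(\bar u,\hat z)$. Otherwise go to Step 1.

**Theorem 2** *Suppose that Assumption 1 holds, $\epsilon>0$, and the subproblems are solved exactly. Then every round of GROUP satisfies $v\le v^*\le V$. The algorithm returns an $\epsilon$-optimal solution with probability one, after at most two rounds in expectation.*

*Proof* For any shifts, $\int_0^1F_{\sigma^j(t)}(x)\,dt=F(x)$. Hence $\Phi(u)\le F(u,z)$ on $X$, and $v\le v^*\le V$.

For fixed $t$, the entries of $\sigma^j(t)$ are independent with law $\tau$. So $\mathbb E\Phi(u)=\bar\phi_m(u)$.

Fix $u$ and subtract from each $Q_\omega(u,\cdot)$ its minimum. This changes $\Phi(u)$ by a deterministic constant and puts all recourse values in $[0,B]$. It follows that changing one $U_{ji}$ changes $\Phi(u)$ by at most $B/((p+1)m)$. Applying (F1) and (F2) to the at most $2^p$ feasible vectors $u$,

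$$\mathbb E\max_u\big[\bar\phi_m(u)-\Phi(u)\big]\le B\sqrt{\frac{p\ln2}{2(p+1)m}}\le B\rho.$$

Using (9) conditionally on $\bar u$, we obtain $\mathbb E(V-v)\le(C+1)B\rho\le\epsilon/2$. By Markov's inequality, each round stops with probability at least $1/2$. The rounds are independent. ∎

*Remark 2* A group subproblem is a convex mixed-integer program with at most $qm$ binary variables, so it splits into at most $2^{qm}$ convex programs. For $p=0$ and fixed $q$ and $LD/\epsilon$, the expected number of convex programs is linear in $|\Omega|$ and bounded independently of $n$. The constant is exponential in $q^2(LD/\epsilon)^3$. For $p>0$, Step 2 may evaluate $\Phi$ at up to $2^p$ points.

## 6 Worst-case instances

In this section, one family of linear instances is used to show that $\rho$ is sharp, first for the hierarchy and then for sampling.

### 6.1 The family of instances

We begin with three reductions. By scaling, we may take $L=1$ and $D=2$. Replacing $q$ by $\min\{q,n\}$ does not change $\rho$, so we assume $q\le n$. Finally, let $m_0$ be an absolute constant such that $m^{2/3}\ge160\ln(2m)$ for all $m\ge m_0$. We replace $m$ by $\max\{m,q,m_0\}$. This can only help the relaxation or the sampling method, and it decreases $\rho$ by a factor of at most $\sqrt{m_0}$.

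Let $\nu$ be the largest multiple of $q$ not exceeding $\min\{n,q^{1/3}m^{2/3}\}$, and let $\gamma=\sqrt{q/\nu}\le1$. Then

$$\nu\ge\tfrac12\min\{n,q^{1/3}m^{2/3}\},\qquad\nu\le m\gamma,\qquad\sqrt{\frac{\gamma\nu}m}=\frac{(q\nu)^{1/4}}{\sqrt m}\ge\frac\rho2.\tag{10}$$

Choose a maximal family $\zeta_1,\dots,\zeta_M\in\{\pm\nu^{-1/2}\}^\nu$ with $|\zeta_i^T\zeta_j|\le1/2$ for $i\ne j$. By (F1), each vector excludes at most a fraction $2e^{-\nu/8}$ of the cube. Hence $M\ge\frac12e^{\nu/8}$.

Take $p=0$, $c=0$ and $Z=\operatorname{conv}\{\pm\zeta_j:j\in[M]\}$, with the other $n-\nu$ coordinates fixed at zero. There are two kinds of scenarios, each kind having total probability $1/2$.

*Block scenarios.* Split $[\nu]$ into blocks $I$ of size $q$, all equally likely, and let

$$Q_I(z)=-\frac1{\sqrt q}\sum_{i\in I}|z_i|.$$

This is the minimum of $-q^{-1/2}\sum_{i\in I}t_i$ subject to

$$0\le t_i\le1,\qquad t_i\le z_i+2s_i,\qquad t_i\le-z_i+2(1-s_i),\qquad s_i\in\{0,1\}.$$

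*Penalty scenarios.* Each is given by a set $A\subseteq[M]$. It minimizes one continuous variable $y\in[0,1]$ subject to $y\ge\pm\zeta_j^Tz-\frac12$ for $j\in A$. Thus

$$Q_A(z)=\max\Big\{0,\ \max_{j\in A}|\zeta_j^Tz|-\tfrac12\Big\}.$$

All these functions are 1-Lipschitz. The penalty functions are adapted from Feldman [14]. On their own they are harmless, since they all vanish at the origin. The block scenarios force the optimum out to the vertices of $Z$, as the next proposition shows.

Let $\beta_j$ be the probability that $j\in A$, given that the scenario is a penalty scenario. For $z\in Z$, let $j(z)$ be the first index maximizing $|\zeta_j^Tz|$.

**Proposition 4** *If $\beta_j\le\gamma/2$ for all $j$, then $F(z)\ge-\gamma/2+\beta_{j(z)}/4$ on $Z$, with equality at every $\pm\zeta_j$.*

*Proof* Put $r=\|z\|\le1$ and $\beta=\beta_{j(z)}$. The average block cost is $-(\sqrt q/\nu)\|z\|_1\ge-\gamma r$. Since $z$ is a convex combination of the $\pm\zeta_j$, we have $r^2\le|\zeta_{j(z)}^Tz|$. Therefore

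$$2F(z)\ge-\gamma r+\beta\big(r^2-\tfrac12\big)=-\gamma+\frac\beta2+(1-r)\big(\gamma-\beta(1+r)\big)\ge-\gamma+\frac\beta2.$$

At $\pm\zeta_j$, every block costs $-\gamma$. There $Q_A$ equals $1/2$ if $j\in A$ and zero otherwise. ∎

### 6.2 Sharpness for the hierarchy

We need all vertices to be penalized equally often overall, while every group finds some of them unusually cheap. The following statement is proved in the Appendix.

**Proposition 5** *Let $a,h,m,M$ be integers with $1\le a\le h/2$, $h\le m/2$ and $M\ge16m^4e^{4a^2/h}$. There are sets $T_1,\dots,T_M\subseteq[2m]$ of size $2h$ with the following property. For every $G\subseteq[2m]$ of size $m$, there is a nonempty $K_G\subseteq[M]$ such that*

$$\frac{|\{j\in K_G:\omega\in T_j\}|}{|K_G|}\le\frac{h-a/2}m\qquad\forall\omega\in G.$$

**Theorem 3** *There are absolute constants $c_0,C_0>0$ with the following property. For all $L,D>0$ and $n,q,m\ge1$ with $n\ge C_0\ln(2m)$, some instance with $p=0$ and linear constraints satisfies Assumption 1 and has*

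$$v^*-v_m\ge c_0LD\rho.$$

*In particular, the worst-case gap over all dimensions under Assumption 1 is $\Theta(LD\min\{1,(q/m)^{1/3}\})$.*

*Proof* Since $n\ge C_0\ln 2$ and $q\le n$, a sufficiently large $C_0$ ensures $n\ge160\ln(2m)$ after the reductions of section 6.1. By (10), $\nu\ge80\ln(2m)\ge16$. Set

$$h=\lfloor m\gamma/2\rfloor,\qquad a=\lfloor\sqrt{h\nu}/8\rfloor.$$

Then $m/2\ge h\ge m\gamma/4\ge\nu/4$. It follows that $1\le a\le h/4$ and $a\ge\sqrt{h\nu}/16$. Moreover,

$$16m^4e^{4a^2/h}\le\tfrac12(2m)^5e^{\nu/16}\le\tfrac12e^{\nu/8}\le M.$$

So Proposition 5 applies. Use $2m$ equally likely penalty scenarios, with $A_\omega=\{j:\omega\in T_j\}$. Then $\beta_j=h/m\le\gamma/2$ for all $j$, and Proposition 4 gives

$$v^*=-\frac\gamma2+\frac h{4m}.$$

Consider the following point of the full space:

- $z=0$;
- $s_i=1/2$ and $t_i=\nu^{-1/2}$ in every block scenario;
- $y=\bar y:=(h-a/2)/(2m)$ in every penalty scenario.

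We show that it is feasible for $(PC_m)$. Take any group of at most $m$ scenarios. Let $G\subseteq[2m]$ be a set of size $m$ containing its penalty scenarios. Choose $j$ uniformly from $K_G$, and let $z=\pm\zeta_j$ with a fair sign. The mean of $z$ is zero.

In the block scenarios, take $t_i=\nu^{-1/2}$, and take $s_i=1$ exactly when $z_i<0$. These choices are feasible and have the required means. In a penalty scenario $\omega\in G$, the feasible values of $y$ form the interval $[Q_{A_\omega}(z),1]$. Its left end has mean at most $\bar y$ by Proposition 5, so a feasible $y$ can be chosen with mean exactly $\bar y$. Thus the point lies in the convex hull for this group.

Its objective value is $-\gamma/2+\bar y/2=v^*-a/(8m)$. By (10),

$$v^*-v_m\ge\frac a{8m}\ge\frac1{256}\sqrt{\frac{\gamma\nu}m}\ge\frac\rho{512}.$$

For the last claim, take $n$ large and combine this bound with Theorem 1. ∎

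### 6.3 Sharpness for sampling

A *sampling method* knows $L$, $D$ and all the problem data except the probabilities $\tau$. It observes $m$ independent scenarios with law $\tau$ and returns a point of $X$. It may be randomized, and its computation is unrestricted.

**Theorem 4** *Let $p=0$, $n\ge40$ and $q,m\ge1$. Over the instances satisfying Assumption 1, the smallest worst-case value of $\mathbb EF(\hat z)-v^*$ attainable by a sampling method is $\Theta(LD\rho)$.*

*Proof* Since $\bar\phi_m=\mathbb E\min F_\sigma\le v^*$, the upper bound follows from (9).

For the lower bound, (10) gives $\nu\ge20$. Put $\beta=\gamma/2$ and $\delta=\frac1{16}\sqrt{\gamma\nu/m}$, so that $\delta\le\gamma/16$. We define $M$ instances that differ only in the law of the penalty set $A$. In instance $j$, the indices belong to $A$ independently. Index $j$ does so with probability $\beta-\delta$, and every other index with probability $\beta$. By Proposition 4, every $z$ with $j(z)\ne j$ has error at least $\delta/4$ in instance $j$.

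Let $P_j$ be the law of the sample in instance $j$. Let $P_0$ be its law when all indices have probability $\beta$. A penalty scenario occurs with probability $1/2$. Bounding the divergence of two Bernoulli laws by their $\chi^2$-divergence, we get

$$\mathrm{KL}(P_j\|P_0)\le\frac m2\cdot\frac{\delta^2}{\beta(1-\beta)}\le\frac{2m\delta^2}\gamma=\frac\nu{128}.$$

Choose $j$ uniformly. By (F3), the output of any method satisfies

$$\mathbb P\big(j(\hat z)=j\big)\le\frac{\nu/128+\ln2}{\nu/8-\ln2}\le\frac12.$$

On some instance, the expected error is therefore at least $\delta/8\ge\rho/256$. ∎

Solving $LD\rho\asymp\epsilon$ for $m$ gives the sample size stated in the introduction.

## 7 Conclusion

In this paper, we have determined how quickly basic steps across scenarios close the gap of a two-stage convex 0-1 mixed-integer stochastic program with finite Lipschitz recourse. For small $\epsilon/(LD)$, groups of order $q(LD/\epsilon)^3$ scenarios are sufficient in every dimension, and necessary in the worst case. No branching on continuous first stage variables is then required. For a purely continuous first stage with $n\ge40$, the same analysis gives the optimal sample size.

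The results concern worst cases, and we have not tested the algorithm numerically. The product $LD$ may itself grow with $n$ in an application. Two questions remain open. Our worst-case instances have exponentially many constraints, and we do not know whether instances of polynomial size force the exponent $1/3$. Also, Theorem 3 does not determine the rate of $(PC_m)$ when $\ln m$ is large compared with $n$.

## 8 Appendix: Proof of Proposition 5

Choose $T_1,\dots,T_M$ independently and uniformly among the subsets of $[2m]$ of size $2h$. Fix $G$ of size $m$. For $|i|\le h$, let

$$\pi_i=\mathbb P(|T_1\cap G|=h-i)=\binom m{h-i}\binom m{h+i}\Big/\binom{2m}{2h}.$$

Then $\pi_{-i}=\pi_i$, and for $i\ge0$,

$$\frac{\pi_i}{\pi_0}=\prod_{l=1}^i\frac{h-l+1}{h+l}\cdot\frac{m-h-l+1}{m-h+l}\le1.$$

Hence $\pi_0\ge1/(2h+1)\ge1/(2m)$. For $t\ge h$ and $1\le l\le h/2$,

$$\frac{t+l}{t-l+1}=1+\frac{2l-1}{t-l+1}\le\exp\Big(\frac{2(2l-1)}h\Big).$$

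Using this with $t=h$ and $t=m-h$ gives $\pi_a\ge e^{-4a^2/h}/(2m)$. Therefore $M\pi_a\ge8m^3$.

Let $K_G=\{j:|T_j\cap G|=h-a\}$. Given $K_G$, the sets $T_j$ with $j\in K_G$ are independent. By symmetry, each contains a given $\omega\in G$ with probability $(h-a)/m$.

Call $G$ *bad* if $K_G$ is empty, or if some $\omega\in G$ lies in more than a fraction $(h-a)/m+1/(2m)$ of these sets. By (F1),

$$\mathbb P(G\text{ is bad}\mid K_G)\le m\exp\big(-|K_G|/(2m^2)\big).$$

This also holds when $K_G$ is empty. The size $|K_G|$ is binomial with parameters $M$ and $\pi_a$. For $0\le\mu\le1$, it satisfies

$$\mathbb Ee^{-\mu|K_G|}\le\exp\big(-M\pi_a(1-e^{-\mu})\big)\le\exp(-M\pi_a\mu/2).$$

Taking $\mu=1/(2m^2)$ gives $\mathbb P(G\text{ is bad})\le me^{-2m}$. There are at most $4^m$ sets $G$, and $4^mme^{-2m}<1$. So for some choice of $T_1,\dots,T_M$ no set $G$ is bad. Since $a\ge1$, this choice has the required property. ∎
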